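# Identifying Heights in a Metric Cone by Using Linear Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Cone embedding expresses the hierarchy of a graph by the heights of its nodes in a metric cone. Takehara and Kobayashi support the method with a theorem on recovering these heights from pairwise distances. Their proof uses a machine-computed Gröbner basis and Bézout's theorem. We give an elementary proof that can be checked by hand. One assertion cannot be proved as stated: the bound of four candidates holds for three points but is **false for every $n\ge4$**. We prove 1) the sharp bound $n+1$, which equals four when $n=3$, and 2) both uniqueness assertions of the theorem in full.

---

A coordinate of a graph embedding can serve as a measure of hierarchy only if the data determine it. In cone embedding [Takehara and Kobayashi, 2021], each node has a fixed position in an original space, and its height is learned through distances in the cone over that space. Theorem 1 of that paper asserts that the vector of heights has at most four candidates if the positions are not on one geodesic. It also asserts that the vector is unique for four or more points in general position, and for well-separated points.

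The existing argument leaves two difficulties.

The first is finiteness. It is read from a long computer output and depends on a coefficient that vanishes for some admissible data.

The second is the passage from three points to $n$ points. A new point brings a new unknown as well as new equations, and it can increase the number of candidates.

We address both. First, a rank argument shows that among any five candidates for three points, four lie in a plane. One substitution into the equation of that plane forces the three points onto a geodesic. Second, the formula for the sum of the roots of a quadratic shows that each further point adds at most one candidate. Uniqueness in general position then comes from intersecting a line with a hyperbola.

Section 1 reviews earlier work, Section 2 states the result, Section 3 gives examples, and Section 4 concludes. The complete proof is in Appendix A.

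## 1 Related Work

### 1.1 Three-Point Problems

For three points, our equations are those of the perspective-three-point problem. The bound of four goes back to Grunert [1841]; see Haralick et al. [1994]. The shortest standard argument intersects two conics, a formulation also used in solvers such as that of Persson and Nordberg [2018].

This count requires that the conics have no common component, which is where the geometric hypothesis must enter. Degenerate configurations have recently been studied by computer elimination [Nikitenko et al., 2026; Sun et al., 2026]. Our argument treats all angles together, including those that no three rays in $\mathbb R^3$ realize. It adapts two classical ideas: five points with no four collinear determine a conic, and a circle passes through the complex circular points at infinity.

### 1.2 Problems with More Points

For four noncoplanar points in $\mathbb R^3$, Hu and Wu [2002] showed that the distance equations have at most five solutions and that five can occur. The failure of the bound four is therefore already implicit in their work. Gao and Tang [2006] studied uniqueness with probability one for four points. We allow any number of points and any original metric.

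### 1.3 Rigidity of Frameworks

Cruickshank et al. [2022] characterize generic global rigidity for frameworks whose vertices lie on prescribed lines. Their characterization excludes three concurrent lines, whereas all the rays of a metric cone meet at its apex.

## 2 Methods

### 2.1 Metric Cone

Fix a length metric space $(Z,d_Z)$, a parameter $\beta>0$, positions $z_1,\dots,z_n\in Z$, and heights $t=(t_1,\dots,t_n)\in[0,1]^n$. Put

$$
\theta_{ij}=\pi\min\{d_Z(z_i,z_j)/\beta,\,1\},\qquad c_{ij}=\cos\theta_{ij},
$$

$$
Q_{ij}(s)=s_i^2+s_j^2-2c_{ij}s_is_j,\qquad A_{ij}=Q_{ij}(t).
$$

The cone distance between $(z_i,t_i)$ and $(z_j,t_j)$ is $\beta\sqrt{A_{ij}}$. A **candidate** is a vector $s\in[0,\infty)^n$ with

$$
Q_{ij}(s)=A_{ij}\qquad\text{for all }i\ne j.
$$

Allowing $s_i>1$ only strengthens our upper bounds. Candidates for a subset of the indices are defined by the equations within that subset.

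Points are **aligned** if there are real numbers $r_i$ with $d_Z(z_i,z_j)=|r_i-r_j|$. When shortest paths exist in $Z$, this says exactly that the points lie on one shortest path. Remark 5 explains why this is also the correct reading in other length spaces.

### 2.2 Identifiability of the Heights

**Theorem 1.** *Suppose $n\ge3$.*

*(a) Points that are not aligned have at most $n+1$ candidates, and this bound is sharp. Any three points that are not aligned have at most four.*

*(b) For $n\ge4$ points that are not aligned, general heights are the only candidate.*

*(c) If all pairwise distances in $Z$ are at least $\beta/2$, there is only one candidate.*

Appendix A defines "general" precisely. As in the original proof, it means that a height avoids finitely many values once three other heights are given. No genericity of the positions is needed. In particular, heights drawn from a joint density are almost surely identifiable.

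## 3 Examples

### 3.1 A Configuration with $n+1$ Candidates

Take the vertices of a regular simplex in $Z=\mathbb R^{n-1}$ with side $(\beta/\pi)\arccos(3/4)$. They are not aligned, and $c_{ij}=3/4$ for $i\ne j$. Since

$$
1+1-\tfrac32=\tfrac12=1+\tfrac14-\tfrac34,
$$

the $n+1$ vectors

$$
(1,\dots,1),\quad(\tfrac12,1,\dots,1),\quad\dots,\quad(1,\dots,1,\tfrac12)
$$

all give $A_{ij}=1/2$. This proves sharpness in Theorem 1(a) and refutes the bound four for every $n\ge4$.

### 3.2 Angles Summing to $2\pi$

An equilateral triangle in $\mathbb R^2$ with side $2\beta/3$ is not aligned and has all $c_{ij}=-1/2$. The quantity

$$
1+2c_{12}c_{13}c_{23}-c_{12}^2-c_{13}^2-c_{23}^2,
$$

which the Gröbner basis argument needs to be nonzero, equals zero here. The proof below covers this configuration without a separate case.

## 4 Discussion and Future Works

The identifiability of the heights needs neither elimination nor intersection theory. The elementary argument 1) covers all angles at once, 2) gives the exact maximum number of candidates, and 3) shows which heights must be excluded to obtain uniqueness. It would be useful to know how stable the recovery is under noisy distances, and which incomplete sets of distances suffice.

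## A Proof of the Identifiability of the Heights

**Theorem 2** (Precise form of Theorem 1). *Use the notation of Section 2.1, with $n\ge3$.*

*(a) If $z_1,\dots,z_n$ are not aligned, there are at most $n+1$ candidates.*

*(b) Suppose that $n\ge4$ and that at least three of the points are distinct, as is the case when they are not aligned. For each ordered quadruple $(i,j,k,l)$ of distinct indices there is a finite set $E_{ijkl}$, depending only on $\beta$, the four positions, and $t_i,t_j,t_k$, with the following property. If $t_l\notin E_{ijkl}$ for all such quadruples, then $t$ is the only candidate. Uniqueness holds for Lebesgue almost every $t$.*

*(c) If $d_Z(z_i,z_j)\ge\beta/2$ whenever $i\ne j$, then $t$ is the only candidate.*

We first record three observations about the equations.

**(F1)** We have $Q_{ij}(s)=(s_i-s_j)^2+2(1-c_{ij})s_is_j$. For $z_i\ne z_j$ and $s\ge0$, this vanishes only when $s_i=s_j=0$. If some $A_{ij}$ is positive, proportional candidates are equal, by homogeneity.

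**(F2)** If candidates $s,s'$ satisfy $s_i=s_i'$ and $s_l\ne s_l'$, then $s_l,s_l'$ are the two roots of one quadratic. Hence
$$
2c_{il}s_i=s_l+s_l'>0.
$$

**(F3)** If $s\ne t$ is a candidate, there are indices $i\ne l$ with $s_i\ne t_i$ and $c_{il}>0$.

To see this, note that when $c_{il}\le0$, the form $Q_{il}$ is strictly increasing in each nonnegative variable. If (F3) failed, a change in any coordinate would force every other coordinate to change in the opposite direction. Three coordinates cannot change in pairwise opposite directions. This is Takehara and Kobayashi's argument for (c), and we will use it for (b) as well.

The next claim replaces the computer calculation. Its first conclusion alone gives the bound four for three points.

**Claim 3.** *Suppose that three distinct points have five different candidates. After relabelling the points,*

1. *$\theta_{12}+\theta_{23}=\theta_{13}<\pi$, so that $d_Z(z_1,z_2)+d_Z(z_2,z_3)=d_Z(z_1,z_3)$;*
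2. *at least four of the five candidates satisfy $s_2>\min(s_1,s_3)$;*
3. *$A_{12}\sin^2\theta_{13}=A_{13}\sin^2\theta_{12}$.*

**Proof.** All three $A_{ij}$ are positive. Otherwise two heights would be zero by (F1), and the third would be determined. Thus the candidates are pairwise nonproportional, and each has at most one zero coordinate.

*Four candidates lie in a plane.* The five matrices $M=ss^\top$ satisfy the linear equations $M_{ii}+M_{jj}-2c_{ij}M_{ij}=A_{ij}$. These three equations are independent, as their diagonal terms show. The matrices therefore lie in a three-dimensional affine subspace of the symmetric $3\times3$ matrices, and there is a nontrivial relation

$$
\sum_s\gamma_s\,ss^\top=0.
$$

The vectors with $\gamma_s\ne0$ lie in a plane through the origin, since three independent ones would contribute a matrix of rank three, which two remaining terms cannot cancel. There are at least four such vectors. Otherwise some product of two linear forms would vanish on all but exactly one of them, contradicting the relation.

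No candidate has two zero coordinates, so the equation of the plane has either coefficients of both signs or just one nonzero coefficient. After relabelling, it reads

$$
s_2=\lambda s_1+\mu s_3,\qquad\lambda,\mu\ge0. \tag{1}
$$

*The plane forces alignment.* Use (1) to regard the $Q_{ij}$ as quadratic forms in $(s_1,s_3)$. The equalities

$$
A_{13}Q_{12}=A_{12}Q_{13},\qquad A_{13}Q_{23}=A_{23}Q_{13} \tag{2}
$$

hold at four pairwise nonproportional vectors, so they are polynomial identities. Substitute

$$
s_1=1,\qquad s_3=e^{\mathrm i\theta_{13}},\qquad s_2=w:=\lambda+\mu e^{\mathrm i\theta_{13}}.
$$

Since $Q_{jk}=(s_k-e^{\mathrm i\theta_{jk}}s_j)(s_k-e^{-\mathrm i\theta_{jk}}s_j)$, we get $Q_{13}=0$, and then $Q_{12}=Q_{23}=0$ by (2). Thus $w$ lies on the unit circle, at angular distance $\theta_{12}>0$ from $1$ and $\theta_{23}>0$ from $e^{\mathrm i\theta_{13}}$.

If $\theta_{13}=\pi$, then $w$ would be real and equal to one of these two points. Hence $\theta_{13}<\pi$. Being a nonnegative combination of the two points, $w$ lies strictly inside the shorter arc between them. This proves conclusion 1.

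It also gives $\lambda,\mu>0$ and $\lambda+\mu>|w|=1$, so (1) yields conclusion 2. Finally, imaginary parts give $\mu\sin\theta_{13}=\sin\theta_{12}$, while (2) at $(s_1,s_3)=(0,1)$ gives $A_{13}\mu^2=A_{12}$. This proves conclusion 3. $\square$

**Proof of Theorem 2.**

**(a)** For a set $I$ of indices, let $N(I)$ count the restrictions of candidates to $I$. If $I$ contains the indices of two distinct points, then

$$
N(I\cup\{l\})\le N(I)+1. \tag{3}
$$

Indeed, each restriction has at most two extensions to $l$. If it has two, (F2) shows that it is positive and proportional to $(1/c_{il})_{i\in I}$. By (F1), at most one restriction has this form.

Suppose there are at least $n+2$ candidates. By (3), every triple of distinct points has at least five restrictions. If some triple is not aligned, this already contradicts Claim 3. The following argument covers the general case.

By the pigeonhole principle, two different candidates $s,s'$ attain their smallest coordinates at the same index $i$. Then $s_i\ne s_i'$. Otherwise, at an index $l$ where they differ, we would have $s_l+s_l'>2s_i\ge2c_{il}s_i$, contrary to (F2).

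Given distinct points $z_i,z_j,z_k$, apply Claim 3 to five restrictions that include those of $s$ and $s'$. The triple is aligned by conclusion 1, and $z_i$ is not its middle point by conclusion 2. Therefore

$$
d_Z(z_j,z_k)=\bigl|d_Z(z_i,z_j)-d_Z(z_i,z_k)\bigr|.
$$

This also holds when two of the three points coincide. The numbers $r_j=d_Z(z_i,z_j)$ now show that all $n$ points are aligned, a contradiction.

**(b)** We first impose two conditions, with the convention $c_{ii}=1$:

$$
c_{il}t_i\ne c_{jl}t_j\qquad\text{whenever }i\ne j\text{ and }c_{il}>0, \tag{4}
$$

$$
A_{ij}\sin^2\theta_{ik}\ne A_{ik}\sin^2\theta_{ij}\qquad\text{whenever }i,j,k\text{ are distinct and }0<\theta_{ik}<\pi. \tag{5}
$$

Each instance of (4) excludes one value of $t_i$ given $t_j$. Each instance of (5) excludes at most two values of $t_j$ given $t_i,t_k$. Put these values in the corresponding sets $E$.

*Distinct positions.* By (5) and conclusion 3 of Claim 3, every triple has at most four candidates. Suppose $s\ne t$ is a candidate. Choose $i,l$ by (F3), so that $s_i\ne t_i$ and $0<c_{il}<1$, and choose two further indices $j,k$.

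Given $t_i,t_j,t_k$, there are at most three possibilities for $(s_i,s_j,s_k)$. Fix one. The pair $(x,y)=(t_l,s_l)$ satisfies

$$
(x-c_{ml}t_m)^2-(y-c_{ml}s_m)^2=(1-c_{ml}^2)(s_m^2-t_m^2),\qquad m=i,j.
$$

For $m=i$ the right side is nonzero, so the equation describes a nondegenerate hyperbola. The difference of the two equations describes a line, because its coefficient of $x$ is nonzero by (4). The line meets the hyperbola in at most two points.

Thus $t_l$ is one of at most six values determined by the four positions and $t_i,t_j,t_k$. Adding these values to $E_{ijkl}$ proves uniqueness.

*Repeated positions.* Here (4) suffices. Relabel so that $z_1,z_2,z_3$ are distinct and $z_4=z_1$. Then $t_1\ne t_4$ by (4). For a candidate $s$ and $j=2,3$, consider the plane triangle with vertices $s_1$, $s_4$, and $s_je^{\mathrm i\theta_{1j}}$. Its side lengths are prescribed and its base is nonzero, so its altitude $s_j\sin\theta_{1j}$ is prescribed. Hence $s_j=t_j$ unless $\theta_{1j}=\pi$.

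Suppose $s_2=t_2-\delta$ with $\delta\ne0$. Then $\theta_{12}=\pi$, which gives $s_1=t_1+\delta$ and $s_4=t_4+\delta$. The identity

$$
Q_{13}(s)-Q_{43}(s)=(s_1-s_4)(s_1+s_4-2c_{13}s_3)
$$

yields $c_{13}(s_3-t_3)=\delta$. Hence $\theta_{13}=\pi$ and $s_3=t_3-\delta$. By (F1), shifting both $t_2$ and $t_3$ by $-\delta$ changes $Q_{23}$, a contradiction. So $s_2=t_2$, and by symmetry $s_3=t_3$. Now (F2) and (4) give $s=t$.

*Measure zero.* The heights violating (4) or (5) form a null set. Among the remaining heights, those admitting a candidate with $s_i\ne t_i$ form a Borel set $B_i$, since $B_i$ is the projection of a $\sigma$-compact set. If $c_{il}>0$ for some $l\ne i$, we have shown that $B_i$ meets each line in the $l$-th coordinate direction in at most six points. It is then null by Fubini's theorem. By (F3), these sets cover all remaining failures of uniqueness.

**(c)** The hypothesis gives $c_{il}\le0$ for all $i\ne l$. By (F3), $t$ is the only candidate. $\square$

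**Remark 4.** Four equally spaced points on a circle with its arc-length metric are not aligned, although every three of them are. This classical example, one of Menger's pseudo-linear quadruples, is the reason for the pigeonhole step in (a).

**Remark 5.** As Takehara and Kobayashi observe, aligned points can have infinitely many candidates. Explicitly, if all $|r_i|<\beta/4$, then for every $|\varphi|<\pi/4$ the heights $\cos(\varphi-\pi r_i/\beta)$ give $A_{ij}=\sin^2\theta_{ij}$. This depends only on the distances in $Z$. It persists, for example, when a point between the $z_i$ is deleted from the plane and no shortest path contains them all. In a general length space, alignment must therefore be defined through distances, as in Section 2.1.
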